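# Simultaneous confidence bands for nonparametric regression with covariates missing at random but not independently

Claude

*Autonomous unpublished manuscript*

*Abstract:* Cai, Gu, Wang and Wang (2020) obtained a Gumbel limit and an asymptotically exact confidence band for weighted local linear regression when covariates are missing at random, independently across units. We determine how far this independence can be relaxed. We assume a bounded response, a positive Lipschitz conditional covariate density, Lipschitz selection probabilities in $(0,1)$, and undersmoothing. We construct missing-at-random mechanisms under which each unit has exactly the assumed distribution, the responses and missingness indicators are polynomially close to i.i.d. in total variation, and pointwise intervals are asymptotically exact, yet the coverage of the band tends to zero. Over mechanisms that keep the responses of the complete cases balanced with probability tending to one, adding $\frac12\log\log n+O(1)$ to the Gumbel critical value is necessary and sufficient. The uncorrected band stays exact if balance fails with superpolynomially small probability, and no polynomial rate is enough. If covariates are revealed sequentially, any rate is enough.

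*Key words and phrases:* Gumbel limit, inverse probability weighting, missing at random, stopping set.

## 1. Introduction

A simultaneous confidence band (SCB) lets one judge a whole regression curve at a single error level. The classical bands are calibrated by the Gumbel limit for the maximal deviation of a kernel estimator; see Bickel and Rosenblatt (1973) and Johnston (1982).

Let $(X_i,Y_i)_{i=1}^n$ be i.i.d. copies of $(X,Y)$, where
$$Y=m(X)+\varepsilon,\qquad E(\varepsilon\mid X)=0.$$
Every response is recorded, but $X_i$ is recorded only if $\delta_i=1$. Cai, Gu, Wang and Wang (2020) assumed that the triples $(X_i,Y_i,\delta_i)$ are independent and that
$$P(\delta_i=1\mid X_i,Y_i)=\pi(Y_i).\tag{1}$$
They derived a Gumbel limit for the weighted local linear estimator by conditioning on the number of complete cases. Cai and Wang (2023) gave a band for the variance function, Efromovich (2011) studied minimax estimation, and Al-Sharadqah and Mojirsheibani (2018) treated missing responses. These works also take the units to be independent. Bastian and Kutta (2026) allow dependent missingness in a different problem, that of bands for functional time series.

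Independence is not part of Rubin's (1976) notion of missing at random (MAR). That notion concerns the whole sample, so the missingness of one unit may depend on values observed on others (Seaman et al. (2013)). This happens, for example, in adaptive two-phase sampling. Farewell, Daniel and Seaman (2022) describe MAR through stopping sets. Some MAR mechanisms cannot be run by revealing values one at a time (Robins and Gill (1997)); see Gill and Grünwald (2008) and Mathur et al. (2026) for their structure.

Anscombe's (1952) theorem suggests that the band should survive whenever the number of complete cases in each range of responses is asymptotically stable. Under the assumptions of Section 2, we show that this is true for sequential mechanisms and for pointwise intervals. For bands under general MAR it is false. The coverage can tend to zero although (1) holds exactly and no test based on $(Y_i,\delta_i)_{i=1}^n$ has nontrivial asymptotic power against the mechanism. We then find the smallest correction of the critical value, up to an additive constant, and the degree of stability that makes a correction unnecessary. We know of no earlier result of these kinds for MAR mechanisms.

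Several tools are borrowed. Likelihood ratios at stopping sets were used by Zuyev (1999), and averages of likelihood ratios by Robbins (1970) and Siegmund and Yakir (2000). Our local limit argument follows Stone (1965). The amplifying polynomial in the proof of Theorem 1 is standard in work on limited independence (Diakonikolas et al. (2010)). The second counterexample resembles the lattice effect for extremes found by Anderson (1970).

Section 2 states the results, Section 3 discusses their scope, and the Appendix contains the proofs.

## 2. Main Results

### 2.1 Coverage of the SCB under joint missingness

Write $S=\{i:\delta_i=1\}$, $\mathbf X=(X_i)_{i\le n}$ and $\mathbf Y=(Y_i)_{i\le n}$. A *mechanism* is a family of probabilities
$$p_s(\mathbf x,\mathbf y)=P(S=s\mid \mathbf X=\mathbf x,\mathbf Y=\mathbf y),\qquad s\subset\{1,\dots,n\}.$$
It is *MAR* if every $p_s$ depends on $\mathbf x$ only through $(x_i)_{i\in s}$. This is the stronger, "everywhere" version in Seaman et al. (2013). The *independent mechanism* includes the units independently with probabilities $\pi_i=\pi(Y_i)$.

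A mechanism is *sequential* if at each step it either stops or reveals one more covariate, using only $\mathbf Y$, the covariates already revealed, and external randomization. Sequential mechanisms are MAR. They include all mechanisms that depend on $\mathbf Y$ alone.

We measure balance by
$$D_n=\sup_y\Big|n^{-1}\sum_{i\in S}1(Y_i\le y)-E\{\pi(Y)1(Y\le y)\}\Big|,\qquad \rho_n=n^{-1/2}\log n.$$
Under the independent mechanism, the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality gives $P(D_n>\rho_n)\le2\exp(-2\log^2n)$.

A MAR mechanism is *$\epsilon$-hidden* if both of the following hold:

- The triples $(X_i,Y_i,\delta_i)$ are exchangeable and satisfy (1) exactly.
- The law of $(\mathbf Y,S)$ is within total variation distance $\epsilon$ of its law under the independent mechanism.

For such a mechanism, $P(D_n>\rho_n)\le\epsilon+2\exp(-2\log^2n)$.

We use the estimator and standard error of Cai et al. (2020). Let $\hat\pi_i=\hat\pi(Y_i)$. Let $\hat m(x)$ be the intercept in the least squares fit of $Y_i$ on $X_i-x$, $i\in S$, with weights $K\{(X_i-x)/h\}/\hat\pi_i$. Put
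$$\hat f_X(x)=\frac1{nh_f}\sum_{i\in S}\frac{K\{(X_i-x)/h_f\}}{\hat\pi_i},\qquad
\hat d(x)=\frac1{nh\hat f_X^2(x)}\sum_{i\in S}\frac{K^2\{(X_i-x)/h\}\{Y_i-\hat m(X_i)\}^2}{\hat\pi_i^2}.$$
The covariate lies in $[a,b]$. Fix $[a_0,b_0]\subset(a,b)$ and define
$$L=\frac{b_0-a_0}h,\quad \lambda=\frac{\int K'^2}{\int K^2},\quad a_h=\sqrt{2\log L},\quad b_h=a_h+a_h^{-1}\log\frac{\sqrt\lambda}{2\pi},$$
$$Z_n(x)=\frac{(nh)^{1/2}\{\hat m(x)-m(x)\}}{\hat d^{1/2}(x)},\qquad T_n=a_h\Big\{\sup_{x\in[a_0,b_0]}|Z_n(x)|-b_h\Big\}.$$
The band
$$\hat m(x)\pm(nh)^{-1/2}\hat d^{1/2}(x)\,(b_h+q/a_h),\qquad x\in[a_0,b_0],\tag{2}$$
covers $m$ exactly when $T_n\le q$. The Gumbel critical value is $q_\alpha=-\log\{-\frac12\log(1-\alpha)\}$.

Our assumptions are the following.

**(A1)** *$Y$ is nonconstant and lies in a compact interval $\mathcal Y$. The conditional density $f(x\mid y)$ of $X$ is positive and Lipschitz on $[a,b]\times\mathcal Y$, and $m\in C^2[a,b]$.*

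**(A2)** *The function $\pi:\mathcal Y\to(0,1)$ is Lipschitz.*

**(A3)** *$K$ is a symmetric density that vanishes outside $[-1,1]$ and has a Lipschitz derivative on $\mathbb R$.*

**(A4)** *$\sup_y|\hat\pi(y)-\pi(y)|=O_p(\rho_n)$ under every sequence of mechanisms with $D_n=O_p(\rho_n)$.*

**(A5)** *The bandwidths are deterministic, with $h_f\asymp n^{-1/5}$ and $n^{-1/3+\epsilon_0}\le h\ll(n\log n)^{-1/5}$ for some $\epsilon_0>0$.*

Assumption (A1) allows discrete scores, and (A3) allows the quartic kernel. Assumption (A4) holds for known $\pi$. It also holds for a correct logistic model fitted by maximum likelihood. Indeed, the average score at the truth is $O_p(\rho_n)$, and the log-likelihood is concave with a nondegenerate Hessian free of $S$.

These conditions are more restrictive than those of Cai et al. (2020), chiefly in bounding $Y$. Both sets of conditions can hold for any $m\in C^2[-1,1]$. Take a logistic $\pi$ and the joint density $\frac12g(y)\{1+y\,m(x)/\sigma_g^2\}$. Here $g$ is a smooth, symmetric, compactly supported density with variance $\sigma_g^2$, dilated until $|y\,m(x)|\le\sigma_g^2/2$ on its support.

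The distribution of $(X,Y)$ and the function $\pi$ are fixed throughout, while the mechanism may change with $n$.

**Theorem 1.** *Under (A1)–(A5), there are constants $c_*,\kappa>0$ with the following property. For every sequence $t_n$ with $|t_n|\le\log a_h$, there are $n^{-\kappa}$-hidden mechanisms, for all large $n$, under which*
$$P(T_n>\log a_h+t_n)\ge1-\exp(-c_*e^{-t_n})-o(1).$$
*In particular, for $t_n=-\frac12\log a_h$, the coverage of (2) with $q=q_\alpha$ tends to zero for every $\alpha\in(0,1)$.*

The construction reweights each possible set of complete cases according to the heights of the peaks of its error curve. The weights define a MAR mechanism provided that they average to at most one for every full data set. Averaging over sets blurs a peak height by a normal variable of constant variance, whereas coverage depends on that height at the much finer scale $1/a_h$. This leaves room to move probability across the edge of the band.

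The next theorem shows that the effect cannot be larger and does not reach pointwise intervals.

**Theorem 2.** *Assume (A1)–(A5). For every sequence of MAR mechanisms with $P(D_n>\rho_n)\to0$:*

*(a) $Z_n(x)\Rightarrow N(0,1)$ for every $x\in[a_0,b_0]$;*

*(b) $\limsup_nP(T_n>\log a_h+t)\le\sqrt{8\pi}\,e^{-t}$ for every $t\in\mathbb R$.*

Since $\log a_h=\frac12\log\log n+O(1)$, the two theorems identify the required correction.

**Corollary 1.** *Assume (A1)–(A5). With*
$$q=\log(\sqrt{8\pi}\,a_h/\alpha),\tag{3}$$
*the band (2) has asymptotic coverage at least $1-\alpha$ under all mechanisms in Theorem 2. For any deterministic $q_n$ with $q_n-\log a_h\to-\infty$, its coverage tends to zero under some $n^{-\kappa}$-hidden mechanisms.*

We next determine how unlikely imbalance must be for the Gumbel value to remain correct.

**Theorem 3.** *Assume (A1)–(A5).*

*(a) If the mechanisms are MAR and $P(D_n>\rho_n)=O(n^{-A})$ for every $A$, then*
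$$P(T_n\le t)\to\exp(-2e^{-t}),\qquad t\in\mathbb R.\tag{4}$$

*(b) For every $A>0$ there is $c_A>0$ such that, for every $t$, some sequence of $n^{-A}$-hidden mechanisms satisfies*
$$\limsup_nP(T_n\le t)\le\exp\{-(2+c_A)e^{-t}\}.$$

**Corollary 2.** *Under (A1)–(A5), the limit (4) holds for every sequence of sequential mechanisms with $P(D_n>\rho_n)\to0$.*

### 2.2 Implementation

The estimator, standard error and bandwidth need no change. For a balanced sequential design, Corollary 2 justifies $q_\alpha$ however strongly the indicators depend on one another. If one assumes only MAR and balance, one should use (3). This widens the band by a factor $1+O(\log\log n/\log n)$.

## 3. Concluding Remarks

Under (A1)–(A5), balance can replace the independence of the missingness indicators for sequential mechanisms. For general MAR mechanisms, the guarantee requires either superpolynomially reliable balance or a correction of $\frac12\log\log n+O(1)$.

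The lower bounds concern the calibration of (2), not every conceivable band. Our mechanisms are built from the true distribution and the bandwidth. They mark the limits of the MAR assumption and are not proposed as models of survey behavior. The divergence is slow, and we make no finite-sample claims. We have not determined the best additive constant in (3) or treated unbounded responses.

## Appendix

The letters $c,C$ denote positive constants, $n$ is large, and $\|\cdot\|$ is the $L^2$ norm. We write $\phi_v$ for the $N(0,v)$ density and $\phi=\phi_1$.

Let $\mathcal B=\{D_n\le3\rho_n\}$. Integration by parts shows that on $\mathcal B$,
$$\Big|n^{-1}\sum_{i\in S}\varphi(Y_i)-E\{\pi(Y)\varphi(Y)\}\Big|\le C\rho_n\{\|\varphi\|_\infty+\operatorname{Lip}(\varphi)\}.\tag{A.1}$$
An event $\mathcal E$ is *negligible* if $P(\mathcal E\cap\mathcal B\mid\mathbf Y)=O(n^{-A})$ for every $A$, uniformly in $\mathbf Y$ and over all MAR mechanisms.

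Every level $u$ below has the form $u=b_h+y/a_h$ with $y=O(\log a_h)$. Then
$$u^2\sim2\log(1/h)\asymp\log n,\qquad L\nu\sim e^{-y},\quad\text{where }\nu=\frac{\sqrt\lambda}{2\pi}e^{-u^2/2}.\tag{A.2}$$

### A.1 The error process under an arbitrary MAR mechanism

Define
$$\varsigma(x)=E\Big[\frac{f(x\mid Y)\{Y-m(x)\}^2}{\pi(Y)}\Big],\qquad e(x,y)=\frac{y-m(x)}{\pi(y)\varsigma^{1/2}(x)},\qquad e_i=e(X_i,Y_i).$$
Both functions are bounded and Lipschitz, and $\varsigma$ is bounded away from zero. For every $x$,
$$E\{\pi(Y)e(x,Y)f(x\mid Y)\}=0,\qquad E\{\pi(Y)e^2(x,Y)f(x\mid Y)\}=1.\tag{A.3}$$
Let $I=[a_0/h,b_0/h]$, $k=K/\|K\|$ and $k_z=k(\cdot-z)$. Put
$$W[\psi]=(nh)^{-1/2}\sum_{i\in S}\psi(X_i/h)e_i,\qquad W(z)=W[k_z],\qquad \dot W=\lambda^{-1/2}W'.$$
Each $\psi$ used below vanishes outside a subset of $[a/h,b/h]$ of bounded measure.

**Lemma A.1.** *Let the mechanism be MAR.*

*(a) Given the observed data, the missing covariates are independent with densities $f(\cdot\mid Y_i)$.*

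*(b) Let $h\le w\le1$. Suppose that $\zeta=\zeta(X,Y)$ satisfies $|\zeta|\le C$ and $E(|\zeta|\mid Y)\le Cw$, and that $E(\zeta\mid Y=y)$ is $Cw$-Lipschitz in $y$. Then, for some $C'$, the following event is negligible:*
$$\Big|\sum_{i\in S}\zeta(X_i,Y_i)-nE\{\pi(Y)\zeta\}\Big|>C'(nw)^{1/2}\log n.$$

**Proof.** Given $\mathbf Y$, the density of $(\mathbf X,S)$ is $p_s\prod_if(x_i\mid Y_i)$. This gives (a), which is Rubin's ignorability.

Put $\bar\zeta_i=\zeta_i-E(\zeta_i\mid Y_i)$. By (a), $\sum_{i\in S}\bar\zeta_i$ is the conditional expectation of $\sum_{i\le n}\bar\zeta_i$ given the observed data. By Jensen's inequality, its moment generating function given $\mathbf Y$ is at most that of the full sum. Bernstein's bound therefore applies to it, and gives probability at most $2\exp(-c\log^2n)$ at the level $(nw)^{1/2}\log n$. The conditional means are handled by (A.1). ∎

Part (b) holds simultaneously over polynomially many functions. By discretization, it also holds over the kernel families below. In particular,
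$$|W[\psi]|\le C\|\psi\|_\infty\log n\tag{A.4}$$
outside a negligible event.

**Lemma A.2.** *For MAR mechanisms with $P(\mathcal B)\to1$,*
$$\sup_{x\in[a_0,b_0]}|Z_n(x)-W(x/h)|=o_p(1/a_h).$$

**Proof.** Write $v_i=(X_i-x)/h$. Uniformly for $x$ within $h$ of $[a_0,b_0]$, and for $j=0,1,2$, Lemma A.1 gives
$$\begin{aligned}
(nh)^{-1}\textstyle\sum_SK(v_i)v_i^j/\pi_i&=f_X(x)\textstyle\int v^jK(v)\,dv+O_p(n^{-c}),\\
(nh)^{-1}\textstyle\sum_SK(v_i)v_i^j\varepsilon_i/\pi_i&=O_p\{(nh)^{-1/2}\log n\},\\
(nh)^{-1}\textstyle\sum_SK^2(v_i)\varepsilon_i^2/\pi_i^2&=\|K\|^2\varsigma(x)+O_p(n^{-c}).
\end{aligned}$$
Replacing $\pi_i$ by $\hat\pi_i$ changes each line by $O_p(\rho_n)$, and $(nh)^{1/2}\rho_n\le n^{-c}$. The normal equations and Taylor's formula now yield
$$(nh)^{1/2}\{\hat m(x)-m(x)\}=\frac{\sum_SK(v_i)\varepsilon_i/\pi_i}{(nh)^{1/2}f_X(x)}+O_p\{n^{-c}+(nh^5)^{1/2}\}.$$
The remainder is $o_p(1/a_h)$ by (A5). The residuals in $\hat d$ therefore equal $\varepsilon_i+O_p(n^{-c})$ uniformly. Also $\hat f_X=f_X+O_p(n^{-c})$, so $\hat d=\|K\|^2\varsigma/f_X^2+O_p(n^{-c})$. Finally, replacing $\varsigma(x)$ by $\varsigma(X_i)$ in the standardized sum costs $O_p(h\log n)$, by (A.4). ∎

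**Lemma A.3.** *Let $\psi$ be complex valued, with real part $\psi_1$ and $\|\psi\|_\infty\le\log^Cn$. Under every MAR mechanism,*
$$E(e^{W[\psi_1]};\mathcal B)\le(1+n^{-c})e^{\|\psi_1\|^2/2},\tag{A.5}$$
$$\big|E(e^{W[\psi]};\mathcal B)-e^{\int\psi^2/2}\big|\le e^{\|\psi_1\|^2/2}\big\{n^{-c}+P(\mathcal B^c)^{1/2}e^{C\|\psi\|^2}\big\}.\tag{A.6}$$

**Proof.** Let $\xi_i=(nh)^{-1/2}\psi(X_i/h)e_i$, $\varphi_i=E(e^{\xi_i}\mid Y_i)$ and $\Lambda_s=\prod_{i\in s}e^{\xi_i}/\varphi_i$. The $\xi_i$ are uniformly $o(1)$. By Lemma A.1(a), $\Lambda_S$ is the conditional expectation of $\Lambda_{\{1,\dots,n\}}$ given the observed data. Hence
$$E\Lambda_S=1,\qquad E|\Lambda_S|^2\le E\prod_{i\le n}\{1+CE(|\xi_i|^2\mid Y_i)\}\le e^{C\|\psi\|^2}.$$
For $j\le3$ we have $E(|\xi_i|^j\mid Y_i)\le h(nh)^{-j/2}\log^Cn$. Thus, on $\mathcal B$,
$$\sum_S\log\varphi_i=\sum_SE(\xi_i+\xi_i^2/2\mid Y_i)+O(n^{-c})=\tfrac12\textstyle\int\psi^2+O(n^{-c}),$$
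where the second equality uses (A.1) and (A.3). So $\Lambda_S=e^{W[\psi]-\int\psi^2/2}\{1+O(n^{-c})\}$ on $\mathcal B$.

For real $\psi$, positivity of $\Lambda_S$ gives (A.5). For (A.6), split $E\Lambda_S=1$ over $\mathcal B$ and $\mathcal B^c$. Bound the error on $\mathcal B$ by (A.5), and the term on $\mathcal B^c$ by the Cauchy–Schwarz inequality. ∎

Call $z\in I$ *high* if $|W(z)|\ge u-1/u$.

**Lemma A.4.** *Under every MAR mechanism, there is an event $\mathcal G\subset\mathcal B$ with $P(\mathcal B\setminus\mathcal G)\le e^{-c\sqrt u}$ on which the following hold. No high point is within distance $1$ of an end of $I$. No two high points are at a distance in $[u^{-3/4},2]$. At every high point $z$, with $\sigma=\operatorname{sign}W(z)$,*
$$\sigma u\Big\{W\Big(z+\frac x{u\sqrt\lambda}\Big)-W(z)\Big\}=\sigma x\dot W(z)-\frac{x^2}2+O(u^{-1/4}),\qquad |x|\le\sqrt\lambda\,u^{1/4}.\tag{A.7}$$

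**Proof.** By (A.4), outside a negligible event, $|W'|\le Cu^2$, and $W$ and $W'$ oscillate by $O(u^{-3})$ on intervals of length $u^{-5}$. It therefore suffices to work on a grid of mesh $u^{-5}$, with threshold $u_1=u-2/u$. By (A.5), the usual Gaussian Chernoff bounds hold on $\mathcal B$ up to a factor $2$. They exclude high points near the ends, and grid values with $|W|>u+1$, except with probability $u^Ce^{-u}$.

Let $\chi(d)=\langle k_0,k_d\rangle=1-\lambda d^2/2+O(|d|^3)$. We have $0\le\chi(d)<1$ for $d\ne0$. For $u^{-3/4}/2\le|d|\le3$, it follows that $\|k_z\pm k_{z+d}\|^2\le4-cu^{-3/2}$. Hence
$$P(|W(z)|>u_1,\ |W(z+d)|>u_1,\ \mathcal B)\le Ce^{-u^2/2-c\sqrt u}.$$
For $|d|\le2u^{-3/4}$, the function $\psi=k_{z+d}-\chi(d)k_z+dk_z'$ is orthogonal to $k_z$ and has norm $O(u^{-3/2})$. Applying (A.5) to $\pm u_1k_z\pm cu^{7/4}\psi$ gives
$$P(|W(z)|>u_1,\ |W[\psi]|>u^{-5/4},\ \mathcal B)\le Ce^{-u^2/2-c\sqrt u}.$$
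There are $O(Lu^{10})$ pairs $(z,d)$, so a union bound applies by (A.2). Since $W[\psi]=W(z+d)-\chi(d)W(z)-dW'(z)$, we obtain (A.7). ∎

### A.2 Construction of hidden mechanisms

Fix an integer $B\ge1$. Place $M=\lfloor L/(B+2)\rfloor$ disjoint blocks of length $B+2$ in $I$. Cut each block into cells $J$ of length $1/N$, where $N=\lceil\log^3n\rceil$. Let $\Gamma_1,\dots,\Gamma_M$ be auxiliary independent standard normal vectors. Write $P_0$ for probability under the independent mechanism.

For block $j$, let $J$ range over its cells. Let $z$ range over the cell endpoints at distance at least $1$ from both ends of the block. Define
$$U_j=\big(W[\sqrt N1_J]\big)_J+\Gamma_j/N,\qquad \mathbf k_z=\Big(\sqrt N\int_Jk_z\Big)_J,$$
$$V_j=\max_z\langle\mathbf k_z,U_j\rangle,\qquad V_j^-=\max_z\langle\mathbf k_z,-U_j\rangle.$$
Let $\mathcal E_j$ be the event that, for all such $J$ and $z$,
$$\frac N{nh}\sum_{i\in S}1(X_i/h\in J)e_i^2\ge\frac12,\qquad |\langle\mathbf k_z,U_j\rangle-W(z)|\le\frac1{\log n}.\tag{A.8}$$
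All these objects depend only on $\Gamma_j$ and the complete cases in block $j$. By Lemma A.1 and (A.4), $\mathcal E_j^c$ is negligible.

Let $\mathcal F_j$ record $\mathbf Y$, $S$, $\Gamma_1,\dots,\Gamma_j$, and the labels and covariates of the complete cases in the first $j$ blocks. Let $O_j$ be the set of $x$ for which $x/h$ lies outside the first $j-1$ blocks, and put $\tau_j(y)=P(X\in O_j\mid Y=y)$. Then $\tau_j\ge c$, because $[a_0,b_0]\subset(a,b)$.

For $r=1,2$, let $\mu_{r,J}(y)$ be the average of $e^r(x,y)f(x\mid y)$ over $x\in hJ$. Let $\mathcal R_j\in\mathcal F_{j-1}$ be the event that, for all cells of block $j$,
$$\Big|n^{-1}\sum_{i\in S}\frac{1(X_i\in O_j)}{\tau_j(Y_i)}\mu_{r,J}(Y_i)-(r-1)\Big|\le C\rho_n,\qquad r=1,2.\tag{A.9}$$
By (A.3) and Lemma A.1 with $w=1$, $\mathcal R_j^c$ is negligible.

Finally, put
$$c_0=\tfrac14\min_y\pi(y)\{1-\pi(y)\},\qquad v=\frac{c_0(\int k)^2}{B+2}<1,\qquad \Delta=(nh)^{-1/2}\log^{15}n.$$
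Assumption (A5) gives $\Delta\le h^{1+c}$.

**Lemma A.5.** *Let $E_*$ denote either of the following conditional expectations under $P_0$:*

- *given a value of $(\mathbf X,\mathbf Y)$ for which $\mathcal E_j$ is possible;*
- *given $\mathcal F_{j-1}$, on $\mathcal R_j$.*

*Let $F$ be bounded and measurable. The following hold uniformly in $j$ and in the conditioning values.*

*(a) If $F*\phi_v\ge0$, then $E_*F(V_j)\ge-\Delta\|F\|_\infty$.*

*(b) For each fixed integer $R\ge1$, $\ |E_*F(V_j)|\le R\|F*\phi_{v/R}\|_\infty+\Delta^R\|F\|_\infty$.*

*Under the second conditioning, the following also hold.*

*(c) If $F*\phi_v\ge0$, then $E_*F(V_j)\le\Delta\|F\|_\infty+\sum_zE(F*\phi_v)(G_z)$. Here each $G_z$ is normal with mean $O(1/N)$ and variance $1-v+O(1/N)$.*

*(d) For fixed $y$, both $P_*(V_j>u+y/u)$ and $P_*(V_j^->u+y/u)$ are asymptotic to $B\nu e^{-y}$. Moreover, $P_*(V_j^->u,\ V_j>u/2)=o(\nu)$.*

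**Proof.** Under either conditioning, $U_j-\Gamma_j/N$ is a sum of independent vectors, one per unit, each of norm $O\{(N/nh)^{1/2}\}$. We first select $R$ disjoint groups of summands such that the covariance matrix of each group sum has all its eigenvalues in $[c_0/R,2]$.

Under the first conditioning, each summand has a single nonzero coordinate, with variance $o(1)$. Since (A.8) is possible, the variances in each cell total at least $2c_0$. Greedy selection within cells gives the groups.

Under the second conditioning, the remaining complete cases have independent covariates with densities $1_{O_j}f(\cdot\mid Y_i)/\tau_j(Y_i)$. By Lipschitz continuity, each summand has covariance $\sigma_i\mathrm{Id}+O(h/n)$ in operator norm, with $0\le\sigma_i\le C/n$. By (A.9), the whole sum has mean of norm $O(h^{1/2}\log n)$ and covariance $\mathrm{Id}+O(h)$. Greedy selection again gives the groups.

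Split $\Gamma_j/N$ into $R$ i.i.d. normal parts and add one to each group. Smoothing a function bounded by one with such a part gives third directional derivatives of order $N^3$. The centered third absolute moments in a group total $O\{N(N/nh)^{1/2}\}$. By Lindeberg's replacement argument, the law of each smoothed group is therefore its matching normal law plus a signed measure of total variation norm at most $\Delta$. Under the second conditioning, the same holds for $U_j$ itself.

The unit vector with equal positive coordinates has inner product $(B+2)^{-1/2}\int k$ with every $\mathbf k_z$. Suppose a random vector $U$ has an independent normal summand with covariance at least $(c_0/R)\mathrm{Id}$. Extracting variance $c_0/R$ in that direction shows that $\max_z\langle\mathbf k_z,U\rangle$ has an independent $N(0,v/R)$ summand.

Taking $R=1$ proves (a). For (b), telescope the convolution of the $R$ group laws. There are $R$ terms containing a normal factor, and one term consisting of the $R$ signed errors. For (c), replace $U_j$ by its matching normal vector and extract the $N(0,v)$ summand. Then use $H(\max_zG_z)\le\sum_zH(G_z)$, valid for $H\ge0$.

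For (d), construct the matching normal vector from the cell integrals of a white noise, and let $G(z)$ be the integral of $k_z$ against that noise. The differences between its inner products with $\mathbf k_z$ and $G(z)$ are normal, with means and standard deviations $O(1/N)$. Also, $G'$ is a continuous stationary Gaussian process. Except with probability $\Delta+O(n^{-1})=o(\nu)$, the variables $V_j$ and $V_j^-$ are thus within $o(1/u)$ of the maxima of $G$ and $-G$ over an interval of length $B$.

The process $G$ has correlation $\chi(d)=1-\lambda d^2/2+o(d^2)$, with $\chi(d)<1$ for $d\ne0$. For such a process,
$$P\Big(\max_{[0,B]}G>w\Big)\sim B\frac{\sqrt\lambda}{2\pi}e^{-w^2/2}\qquad(w\to\infty);$$
see Leadbetter, Lindgren and Rootzén (1983, Theorem 12.2.9). This gives the two tail probabilities. The last assertion follows from a union bound over pairs $(z,z')$, since $\operatorname{var}\{G(z)-G(z')\}\le2$ and $(3/2)^2/4>1/2$. ∎

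**Lemma A.6.** *Let $\omega:\mathbb R\to[0,n]$ be measurable, and let $\beta\ge n^{-C}$ satisfy $M\beta\to0$. Suppose that, for every $j$,*

- *$E_*\omega(V_j)\le1+\beta$ under both conditionings in Lemma A.5;*
- *$E_*\omega(V_j)\ge1-\beta$ and $E_*\{\omega(V_j);\,V_j\vee V_j^->u\}\ge\varrho$ under the second conditioning.*

*Then there is a $CM\beta$-hidden mechanism under which*
$$P\Big(\sup_I|W|>u-1/\log n\Big)\ge1-e^{-M\varrho}-o(1).$$

**Proof.** *The mechanism.* Put $g_0=1$ and
$$g_j=\prod_{l\le j}\frac{\omega(V_l)1_{\mathcal E_l}}{1+\beta}.$$
Given $(\mathbf X,\mathbf Y)$, the factors are independent under $P_0$, because they involve disjoint sets of indicators. Hence $E_0(g_j\mid\mathbf X,\mathbf Y)\le1$ for every full data set.

Let $\bar g_j(s)$ be $g_j$ evaluated at $S=s$ and averaged over the auxiliary normal vectors. Give each set $s$ the probability $P_0(S=s\mid\mathbf Y)\bar g_j(s)$, and add all remaining probability to $s=\{1,\dots,n\}$. Call this mechanism $p^{(j)}$. It is MAR, since $\bar g_j(s)$ uses only the covariates in $s$, and MAR places no restriction on the probability of the full set. It is also symmetric in the units.

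On events determined by $(\mathbf X,\mathbf Y,S,\Gamma_j)$, the measure $g_{j-1}\,dP_0$ is at most the law under $p^{(j-1)}$. Negligibility is uniform over MAR mechanisms, so for every $A$,
$$E_0\{g_{j-1};\,\mathcal B\setminus(\mathcal R_j\cap\mathcal E_j)\mid\mathbf Y\}=O(n^{-A}).\tag{A.10}$$

*Total variation.* Let $\mathcal A\subset\mathcal B$ be determined by $(\mathbf Y,S)$. Conditioning on $\mathcal F_{j-1}$ and using (A.10) gives
$$E_0(g_j;\mathcal A\mid\mathbf Y)\ge(1-2\beta)E_0(g_{j-1};\mathcal A\mid\mathbf Y)-\beta.$$
The laws of $S$ given $\mathbf Y$ under $p^{(M)}$ and under $P_0$ are therefore within $3M\beta+P_0(\mathcal B^c\mid\mathbf Y)$ in total variation. By the DKW inequality, $P_0(\mathcal B^c\mid Y_i=y)$ is superpolynomially small, uniformly in $y$. So the two laws of $(\mathbf Y,S)$ are within $4M\beta$, even given $Y_i=y$.

*Exceedance.* Let $\mathcal H_j=\{V_l\vee V_l^-\le u\text{ for all }l\le j\}$. The same conditioning gives
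$$E_0(g_j;\mathcal B\cap\mathcal H_j)\le e^{\beta-\varrho}E_0(g_{j-1};\mathcal B\cap\mathcal H_{j-1})+\beta.$$
Since $E_0(g_M;\mathcal B)\to1$, we obtain $E_0(g_M;\mathcal H_M^c)\ge1-e^{-M\varrho}-o(1)$. On $\{g_M>0\}\cap\mathcal H_M^c$, (A.8) implies $\sup_I|W|>u-1/\log n$. This proves the stated bound for $p^{(M)}$.

*Exact marginals.* Under $p^{(M)}$, the sum $\sum_{s\not\ni i}p_s$ does not depend on $x_i$. Hence $P(\delta_i=1\mid X_i,Y_i)=\tilde\pi(Y_i)$ for a function with $\|\tilde\pi-\pi\|_\infty\le4M\beta$. With probability $\epsilon=CM\beta$, replace $p^{(M)}$ by independent sampling with probabilities $\pi+(1-\epsilon)(\pi-\tilde\pi)/\epsilon$. These lie in $[0,1]$ if $C$ is large. The mixture is MAR and symmetric, satisfies (1), and changes every probability by at most $\epsilon$. ∎

### A.3 Proofs of the results in Section 2

By Lemma A.2, $T_n=a_h(\sup_I|W|-b_h)+o_p(1)$ under all the mechanisms below.

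**Proof of Theorem 1.** Take $B=1$ and $u=b_h+(\log a_h+t_n+1)/a_h$. Let $\ell=\lfloor\theta u^2\rfloor$ and $\eta=6/u$, where $\theta>0$ is a small constant depending only on $v$. Define
$$Q(y)=\sum_{j=0}^{\ell-1}\binom{2\ell-1}jy^j(1-y)^{2\ell-1-j}.$$
The polynomial $1-Q$ is divisible by $y^\ell$, and the absolute coefficients of $Q$ total at most $9^\ell$. Therefore
$$Q^2(y)=1+\sum_{j=\ell}^{4\ell}\gamma_jy^j,\qquad\sum_j|\gamma_j|\le81^\ell.$$
Also $|Q(y)|\le4^\ell|1-y|^\ell\max(1,y)^\ell$ for $y\ge0$, so
$$Q^2(e^{-x})\le(4|x|)^{2\ell}e^{4\ell|x|},\qquad x\in\mathbb R.\tag{A.11}$$

Put $F_0=\frac12e^{-1/(2v)}\big(1_{[-1,1]}-u1_{[-1/u,1/u]}\big)$. Define $\omega=1-F$, where
$$F(u+x)=e^{x^2/(2v)}\Big\{F_0(x)+\sum_{j=\ell}^{4\ell}\gamma_je^{-6j}F_0(x+j\eta)\Big\}.$$
The first term concentrates peak heights near $u$. The sum returns almost all the probability that the first term removes.

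The sum vanishes for $|x|>24\theta u+1$. Since $81e^{-6}<e^{-1}$, its contribution to $F$ is at most $u\exp\{(24\theta u+1)^2/(2v)-\ell\}$ in absolute value. This tends to zero when $\theta$ is small. Thus
$$0\le\omega\le u+2,\qquad \omega\ge cu\ \text{ on }[u,u+1/u].\tag{A.12}$$

Expanding the square in the normal density gives the exact identity
$$(F*\phi_v)(u+vs)=\phi_v(vs)\,e^{-1/(2v)}\Big\{\frac{\sinh s}s-\frac{\sinh(s/u)}{s/u}\Big\}\,Q^2\big(e^{-\eta(s+u)}\big).\tag{A.13}$$
The expression in braces lies in $[0,e^{|s|}]$. Hence $F*\phi_v\ge0$ everywhere, and Lemma A.5(a) gives $E_*\omega(V_j)\le1+Cu\Delta$ under both conditionings.

For the opposite bound, take $G_z$ from Lemma A.5(c). The product of its density at $w$ and $\phi_v(w-u)$ equals $\{1+o(1)\}\phi(u)$ times a normal density in $w$. That density has mean $(1-v)u+o(1)$ and variance at most $v$. By (A.13),
$$E(F*\phi_v)(G_z)\le2\phi(u)e^uE\{e^{|\xi|}Q^2(e^{-\eta\xi})\},$$
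where $\xi$ is normal with mean $o(1)$ and variance at most $1/v$. By (A.11) and the Cauchy–Schwarz inequality, the last expectation is at most
$$(C\eta^2\ell)^\ell\exp\{C(1+\ell^2\eta^2)\},$$
with $C$ depending only on $v$. Since $\eta^2\ell\le36\theta$, this is at most $e^{-\ell}$ when $\theta$ is small. There are $O(N)$ values of $z$, so under the second conditioning
$$1-E_*\omega(V_j)\le Cu\Delta+CNe^{-u^2/2+u-\ell}\le Cu\Delta+h^{1+2\theta+o(1)}.$$

Lemma A.6 thus applies with $\beta=h^{1+c}$, and $CM\beta\le n^{-\kappa}$ for some $\kappa>0$. By (A.12) and Lemma A.5(d), we may take $\varrho=cu\nu$. Then (A.2) gives $M\varrho\ge c_*e^{-t_n}$. The extra $1$ in the definition of $u$ absorbs the remaining $o_p(1)$ errors in $T_n$. ∎

**Proof of Theorem 2.** Part (a) follows from (A.6) with $\psi=\mathrm isk_{x/h}$, for fixed real $s$.

For (b), let $u=b_h+(\log a_h+t)/a_h$. On $\mathcal G\cap\{\sup_I|W|>u\}$, the maximum of $|W|$ is attained at an interior point, where $W'=0$. Integrating (A.7) around that point gives
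$$\int_Ie^{u|W(z)|}dz\ge\{1-o(1)\}\frac{\sqrt{2\pi}}{u\sqrt\lambda}e^{u^2}.$$
By (A.5), the expectation of this integral on $\mathcal B$ is at most $\{2+o(1)\}Le^{u^2/2}$. Markov's inequality and (A.2) yield
$$P\Big(\sup_I|W|>u\Big)\le\{\sqrt{8\pi}+o(1)\}uL\nu+o(1)\to\sqrt{8\pi}\,e^{-t}.$$
The limit is continuous in $t$, so the bound transfers to $T_n$. ∎

**Proof of Corollary 1.** Use Theorem 2(b) with $t=\log(\sqrt{8\pi}/\alpha)$, and Theorem 1 with $t_n=\max(q_n-\log a_h,-\log a_h)$. ∎

**Proof of Theorem 3(a).** We use only that $P(\mathcal B^c)$ is superpolynomially small. Let $u=b_h+t/a_h$ and fix $\eta\in(0,1/2)$. Take a grid in $I$ of mesh $2\eta/(u\sqrt\lambda)$. For a grid point $z$ and a sign $\sigma$, put
$$\mathcal A_{z,\sigma}(y,\eta')=\{\sigma W(z)>u+y/u,\ |\dot W(z)|\le\eta'\}.$$

*A local limit.* Fix $r$, $y$ and $\eta'$. We claim that, uniformly over signed points at mutual distances greater than $2$,
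$$P\Big(\mathcal B\cap\bigcap_{j=1}^r\mathcal A_{z_j,\sigma_j}(y,\eta')\Big)\sim\Big\{\frac{e^{-y}\phi(u)}u\int_{-\eta'}^{\eta'}\phi\Big\}^r.\tag{A.14}$$
Consider the measure $u^r\exp\{u\sum_j\sigma_jW(z_j)-ru^2/2\}1_{\mathcal B}\,dP$. Let $\mu_n$ be its image under the coordinates $y_j=u\{\sigma_jW(z_j)-u\}$ and $w_j=\dot W(z_j)$. The probability in (A.14) equals
$$u^{-r}e^{-ru^2/2}\int\prod_je^{-y_j}1(y_j>y)1(|w_j|\le\eta')\,d\mu_n.$$

Let $\mu_n^0$ have density $\prod_j\phi(y_j/u)\phi(w_j)$. The functions $k_{z_j}$ and $\lambda^{-1/2}k_{z_j}'$ are orthonormal. By (A.6), the Fourier transforms of $\mu_n$ and $\mu_n^0$ differ by $O(u^rn^{-c})$ on every compact set. Indeed, the relevant $\psi$ have $\|\psi\|^2=O(\log n)$, so the last term in (A.6) is superpolynomially small. Hence $\int\Psi\,d(\mu_n-\mu_n^0)\to0$ for every continuous integrable $\Psi$ with compactly supported Fourier transform.

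The integrand above is a product of $2r$ one-variable factors $f_j$, each nonnegative, integrable and of bounded variation. Each lies between two continuous integrable functions $f_j^-\le f_j^+$ with compactly supported Fourier transforms and arbitrarily small $L^1$ distance (Vaaler (1985)). The product then lies between
$$\prod_jf_j^+-\sum_j(f_j^+-f_j^-)\prod_{i\ne j}f_i^+\qquad\text{and}\qquad\prod_jf_j^+.$$
The density of $\mu_n^0$ is bounded by one and converges to $\prod_j\phi(0)\phi(w_j)$. This proves (A.14).

*Counting peaks.* Let $\mathcal N^-$ count the events $\mathcal A_{z,\sigma}(0,\eta-\eta^2)$ that occur, and let $\mathcal N^+\ge\mathcal N^-$ count the events $\mathcal A_{z,\sigma}(-\eta^2,\eta+\eta^2)$. By (A.14) and (A.2), $E(\mathcal N^\pm;\mathcal B)\to\mu^\pm$, where $\mu^\pm=2e^{-t}+O(\eta)$.

On $\mathcal G$, suppose that $\sup_I|W|>u$. By (A.7), the grid point $z$ nearest the maximizer falls short of the maximum by at most $\{\eta^2/2+o(1)\}/u$. Applying (A.7) at $z$ with $x=\pm\eta$ then shows that $|\dot W(z)|\le\eta+o(1)$. Thus, on $\mathcal G$,
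$$\{\mathcal N^-\ge1\}\subset\Big\{\sup_I|W|>u\Big\}\subset\{\mathcal N^+\ge1\}.\tag{A.15}$$

Also on $\mathcal G$, the points counted by $\mathcal N^-$ are more than $2$ apart. Otherwise, by Lemma A.4, two of them would have the same sign and be at distance $x/(u\sqrt\lambda)\le u^{-3/4}$, with $x\ge2\eta$. Adding their two expansions (A.7) would give $x^2\le2(\eta-\eta^2)x+o(1)$, which is impossible.

Let $\mathcal N_r$ count the ordered $r$-tuples of points counted by $\mathcal N^-$ whose mutual distances exceed $2$. By (A.14), $E(\mathcal N_r;\mathcal B)\to(\mu^-)^r$. Every set of grid points has such a separated subset containing a fraction at least $c/u$ of its points. The bound for $\mathcal N_{2r}$ therefore gives $E\{(\mathcal N^-)^{2r};\mathcal B\}=O(u^{2r})$. The Cauchy–Schwarz inequality and Lemma A.4 now give $E(\mathcal N_r;\mathcal B\setminus\mathcal G)\to0$.

The factorial moments of $\mathcal N^-1_{\mathcal G}$ thus converge to $(\mu^-)^r$, so this variable is asymptotically Poisson with mean $\mu^-$. Combine (A.15) with $E(\mathcal N^+-\mathcal N^-;\mathcal B)=O(\eta)+o(1)$, and let $\eta\to0$. This proves (4). ∎

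**Proof of Theorem 3(b).** Let $u=b_h+t'/a_h$, where $t'$ and $B$ are chosen below. Put
$$R=\lceil5(A+2)\rceil,\qquad\theta^2=12R(A+2)/v,\qquad\omega(u+x)=1+e^{-x^2/2}\sin(\theta ux).$$
Then $0\le\omega\le2$. Since $u^2\ge\frac13\log n$, Fourier inversion gives
$$\|(\omega-1)*\phi_{v/R}\|_\infty\le\int\phi(s-\theta u)e^{-vs^2/(2R)}ds\le e^{-v\theta^2u^2/(4R)}\le n^{-A-2}.$$
Also $\Delta^R\le n^{-A-2}$. By Lemma A.5(b), we may take $\beta=(R+1)n^{-A-2}$ in Lemma A.6. The resulting mechanism is $n^{-A}$-hidden.

By Lemma A.5(d), given $V_j>u$, the variable $u(V_j-u)$ is asymptotically standard exponential. Given $V_j^->u$, we have $V_j\le u/2$, and hence $\omega(V_j)=1+o(1)$, with probability tending to one. Since $\int_0^\infty e^{-y}\sin(\theta y)\,dy=\theta/(1+\theta^2)$, we may take $\varrho$ with
$$M\varrho\to e^{-t'}\frac B{B+2}\Big(2+\frac\theta{1+\theta^2}\Big).$$
Here $\theta$ equals $(B+2)^{1/2}$ times a constant that does not depend on $B$. The gain of order $B^{-1/2}$ eventually exceeds the loss of order $B^{-1}$. Fix $B$ so that the limit equals $(2+2c_A)e^{-t'}$ with $c_A>0$. Choose $t'>t$ so that it also equals $(2+c_A)e^{-t}$, and apply Lemma A.6. ∎

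**Proof of Corollary 2.** For $J=(y',y]$ with $-\infty\le y'<y$, let $H(J)=nE\{\pi(Y)1(Y\in J)\}$. Run the given mechanism, but halt it just before any step that would make the number of complete cases with responses in some $J$ exceed $H(J)+2n\rho_n$. Let $s$ be the resulting set. If $s$ satisfies $D_n\le\rho_n$, keep it.

Otherwise, scan all units in increasing order of response, placing members of $s$ first among ties. Retain every member of $s$. Add another unit $i$ exactly when the number retained so far is below $H((-\infty,Y_i])$.

Considering the last added unit with response at most $y$ shows that the final count in $(-\infty,y]$ is at most $H((-\infty,y])+2n\rho_n+1$. By the DKW inequality, except with superpolynomially small probability, every $J$ contains at least $H(J)-2n\rho_n$ of the $n$ responses. On that event, considering the last rejected unit with response at most $y$ shows that the final count is at least $H((-\infty,y])-2n\rho_n$.

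The modified mechanism is sequential, and under it $P(\mathcal B^c)$ is superpolynomially small. So the proof of Theorem 3(a) applies to it. It agrees with the original mechanism whenever the latter gives $D_n\le\rho_n$, which has probability tending to one. ∎

## References

Al-Sharadqah, A. and Mojirsheibani, M. (2018). A simple approach to construct confidence bands for a regression function with incomplete data. arXiv:1812.03150.

Anderson, C. W. (1970). Extreme value theory for a class of discrete distributions with applications to some stochastic processes. *J. Appl. Probab.* **7**, 99–113.

Anscombe, F. J. (1952). Large-sample theory of sequential estimation. *Proc. Cambridge Philos. Soc.* **48**, 600–607.

Bastian, P. and Kutta, T. (2026). Simultaneous inference for partially observed functional time series. arXiv:2606.31269.

Bickel, P. J. and Rosenblatt, M. (1973). On some global measures of the deviations of density function estimates. *Ann. Statist.* **1**, 1071–1095.

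Cai, L., Gu, L., Wang, Q. and Wang, S. (2020). Simultaneous confidence bands for nonparametric regression with partially missing covariates. arXiv:2003.00117.

Cai, L. and Wang, S. (2023). Oracle-efficient global inference for variance function in nonparametric regression with missing covariates. *Statist. Sinica* **33**, 281–302.

Diakonikolas, I., Gopalan, P., Jaiswal, R., Servedio, R. A. and Viola, E. (2010). Bounded independence fools halfspaces. *SIAM J. Comput.* **39**, 3441–3462.

Efromovich, S. (2011). Nonparametric regression with predictors missing at random. *J. Amer. Statist. Assoc.* **106**, 306–319.

Farewell, D., Daniel, R. and Seaman, S. (2022). Missing at random: a stochastic process perspective. *Biometrika* **109**, 227–241.

Gill, R. D. and Grünwald, P. D. (2008). An algorithmic and a geometric characterization of coarsening at random. *Ann. Statist.* **36**, 2409–2422.

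Johnston, G. J. (1982). Probabilities of maximal deviations for nonparametric regression function estimates. *J. Multivariate Anal.* **12**, 402–414.

Leadbetter, M. R., Lindgren, G. and Rootzén, H. (1983). *Extremes and Related Properties of Random Sequences and Processes*. Springer.

Mathur, M. B., Zhang, W., Seaman, S., Bhattacharya, R. and Shpitser, I. (2026). A mechanistic characterization of missingness at random. arXiv:2611.22022.

Robbins, H. (1970). Statistical methods related to the law of the iterated logarithm. *Ann. Math. Statist.* **41**, 1397–1409.

Robins, J. M. and Gill, R. D. (1997). Non-response models for the analysis of non-monotone ignorable missing data. *Stat. Med.* **16**, 39–56.

Rubin, D. B. (1976). Inference and missing data. *Biometrika* **63**, 581–592.

Seaman, S., Galati, J., Jackson, D. and Carlin, J. (2013). What is meant by "missing at random"? *Statist. Sci.* **28**, 257–268.

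Siegmund, D. and Yakir, B. (2000). Tail probabilities for the null distribution of scanning statistics. *Bernoulli* **6**, 191–213.

Stone, C. (1965). A local limit theorem for nonlattice multi-dimensional distribution functions. *Ann. Math. Statist.* **36**, 546–551.

Vaaler, J. D. (1985). Some extremal functions in Fourier analysis. *Bull. Amer. Math. Soc.* **12**, 183–216.

Zuyev, S. (1999). Stopping sets: gamma-type results and hitting properties. *Adv. Appl. Probab.* **31**, 355–366.
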